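\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\PR}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\true}{S^\star}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\dmin}{d_{\min}}
\newcommand{\loc}[1]{\|#1\|_{\mathrm{loc}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Spectral recovery without expansion]{Spectral algorithms optimally recover
censored dense subgraphs without expansion}
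\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dhara, Gaudio, Mossel and Sandon (2022) showed that eigenvectors of a signed
adjacency matrix recover a planted dense subgraph at the information-theoretic
threshold when the revealed pairs form an Erd\H{o}s--R\'enyi graph. We ask which
property of the censoring pattern makes this possible. For algorithms based on
one eigenvector, we show that expansion is neither necessary nor sufficient. The
top eigenvector of an explicit matrix attains the threshold, with no clean-up,
on every pattern where two independent two-step random walks from a common
vertex meet with probability $o(1/\log n)$. The pattern may be irregular,
bipartite or disconnected. On the other hand, there are expanders violating this
condition on which the top eigenvector fails arbitrarily far above the
threshold.
\end{abstract}
\maketitle

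\section{Introduction}

In the planted dense subgraph problem, two vertices are joined with probability
$p$ if both lie in a hidden set $\true\subset[n]$, and with probability $q$
otherwise. Hajek, Wu and Xu~\cite{HWX} found the threshold for recovering a set
of linear size exactly. Dhara, Gaudio, Mossel and Sandon~\cite{DGMS} introduced
a censored version, in which each pair is revealed independently with
probability $t\log n/n$. They proved that a linear combination of two
eigenvectors of a signed adjacency matrix attains the threshold of this model.
Like the algorithms of~\cite{AFWZ,DGMS1}, theirs has no clean-up stage. Later
work extended this approach to general censored and labeled block
models~\cite{DGMS2,GL}.

These analyses use the fact that the expected matrix has bounded rank, which
holds because the censoring is uniformly random. Suppose instead that the
revealed pairs form a given graph $H$. The expected matrix then inherits the
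whole spectrum of $H$, and its leading eigenvalues need not be separated. If
$H$ has many components, the signed adjacency matrix has an eigenbasis in which
each vector sees only one of them. One would therefore guess that spectral
recovery works when $H$ is an expander, and not otherwise. This leads to our
question:
\begin{quote}
\emph{For which censoring patterns does an eigenvector recover the planted
subgraph at the information-theoretic threshold? Is expansion the relevant
property?}
\end{quote}

Recovery on general measurement graphs has been studied with other algorithms.
For two symmetric communities, Abbe, Bandeira, Bracher and Singer~\cite{ABBS}
gave guarantees for maximum likelihood and semidefinite programming in terms of
the Cheeger constant and the spectral gap of $H$. Sharp thresholds are known on
rings and grids~\cite{CKST} and on Euclidean random graphs~\cite{GGNW,GG}, where
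they are attained by propagating labels and then refining them. Entrywise
eigenvector bounds have been proved in semirandom models~\cite{BJK,LMS} under
spectral gap conditions. We know of no earlier result in which an eigenvector
alone attains a sharp threshold on a general class of patterns with no spectral
gap.

\medskip
\noindent{\bf Our Contributions.}
\begin{enumerate}
\item We add to the degree-normalized signed adjacency matrix a correction that
depends only on $H$ and the model parameters. The top eigenvector of the sum is
optimal whenever $H$ satisfies a local condition that we call
\emph{diffuseness} (Theorems~\ref{thm:main} and~\ref{thm:converse}). No
connectivity, regularity or upper bound on the degrees is needed.
\item We prove the underlying entrywise approximation of the eigenvector
(Theorem~\ref{thm:entrywise}), in a setting where the expected matrix can have
rank of order $n$.
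\item We construct expanders on which recovery is easy, but on which the top
eigenvector fails for every correction that respects the symmetries of $H$
(Theorem~\ref{thm:expander}).
\end{enumerate}

\subsection{Model description and objective}

Fix $\rho\in(0,1)$ and two distinct, mutually absolutely continuous
distributions $P$ and $Q$. Let $H=H_n$ be a deterministic simple graph on $[n]$,
called the \emph{pattern}.

\begin{definition}[CPDS model on a pattern]
The set $\true$ is uniform among the subsets of $[n]$ of size
$K=\lfloor\rho n\rfloor$. Given $\true$, the edges $\{i,j\}$ of $H$ carry
independent observations $X_{ij}$, with law $P$ if $i,j\in\true$ and law $Q$
otherwise. All other pairs are censored.
\end{definition}

Bernoulli laws give the censored planted dense subgraph (CPDS) problem. Normal
laws give submatrix localization with missing entries. A further censoring of
the edges of $H$, at constant rates that depend on their status, is covered by
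treating ``censored'' as a third symbol.

\medskip
\noindent{\bf Objective.} Given $H$, $X$ and the parameters $\rho,P,Q$, we seek
an estimator $\hat S$ with $\PR(\hat S=\true)\to1$.

\subsection{Main results}

Let $\cN(v)$ and $d_v$ be the neighborhood and the degree of $v$ in $H$. We also
write $H$ for the adjacency matrix, and put $D=\diag(d_v)$ and $T=D^{-1}H$. Thus
$T$ is the transition matrix of simple random walk.

\begin{definition}[Diffuse pattern]
The sequence $H=H_n$ is \emph{diffuse} if its minimum degree satisfies
$\dmin=\Omega(\log n)$ and
\[
\kappa:=\max_v\sum_w\big((T^2)_{vw}\big)^2=o(1/\log n).
\]
\end{definition}

Every graph without isolated vertices has $\kappa\le1/\dmin$. At logarithmic
degrees, diffuseness therefore asks only that this bound is not attained up to a
constant. If any two vertices have at most $j$ common neighbors, then
\begin{equation}\label{eq:codegree}
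\kappa\le\max_v\Big\{\big((T^2)_{vv}\big)^2+\max_{w\ne v}(T^2)_{vw}\Big\}
\le\frac{1+j}{\dmin^2}.
\end{equation}
So minimum degree $\Omega(\log n)$ and codegrees $o(\log n)$ are enough.

\subsubsection*{Optimality on diffuse patterns}
Let $\ell=\log(dP/dQ)$, and define
\[
\theta=\min_{\tau\in[0,1]}\E_Q\,e^{\tau\ell}\in(0,1),\qquad\Delta=1-\theta.
\]
For Bernoulli laws, $\Delta$ is the Chernoff--Hellinger divergence
$\Delta_+(p,q)$ of~\cite{AS,DGMS}. The threshold is expressed through the random
variable
\[
Z=\sum_{v}\theta^{k_v},\qquad k_v=|\cN(v)\cap\true|.
\]

\begin{theorem}\label{thm:main}
Let $H$ be diffuse and let $\varepsilon>0$. There is a spectral algorithm
(Algorithm~\ref{alg:main}) whose output satisfies
$\PR(\hat S\ne\true,\ Z\le n^{-\varepsilon})\to0$.
\end{theorem}

The matching converse needs no assumption on the pattern.

\begin{theorem}\label{thm:converse}
For every pattern $H$, every estimator $\hat S$ and every $\varepsilon>0$, we
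have $\PR(\hat S=\true,\ Z\ge n^{\varepsilon})\to0$.
\end{theorem}

The event $Z\le n^{-\varepsilon}$ already forces $\dmin=\Omega(\log n)$, so the
only real hypothesis in Theorem~\ref{thm:main} is the bound on $\kappa$. For
sparse patterns the threshold depends on the degrees alone.

\begin{corollary}\label{cor:degree}
Suppose $H$ has maximum degree at most $n^{o(1)}$. Let
$\bar Z=\sum_v(1-\rho\Delta)^{d_v}$ and $\varepsilon>0$.
\begin{enumerate}
\item If $\bar Z\le n^{-\varepsilon}$ and $\kappa=o(1/\log n)$, the spectral
algorithm succeeds with probability $1-o(1)$.
\item If $\bar Z\ge n^{\varepsilon}$, every estimator fails with probability
$1-o(1)$.
\end{enumerate}
\end{corollary}

For example, let $H$ be the hypercube on $n=2^d$ vertices. Its spectral gap
tends to zero, its codegrees are at most $2$, and $\bar Z=(2-2\rho\Delta)^d$.
Hence one eigenvector recovers $\true$ if $\rho\Delta>1/2$, and recovery is
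impossible if $\rho\Delta<1/2$. The next statement treats independent censoring
at unequal rates, which the algorithm does not need to know.

\begin{corollary}\label{cor:nonuniform}
Suppose each pair $\{i,j\}$ belongs to $H$ with probability $\alpha_{ij}$,
independently of the other pairs and of $\true$, where
$\max_{i,j}\alpha_{ij}\le n^{-1+o(1)}$. Then both conclusions of
Corollary~\ref{cor:degree} hold with $\bar Z$ replaced by
$\sum_i\exp(-\rho\Delta\sum_{j\ne i}\alpha_{ij})$, and with no assumption on
$\kappa$.
\end{corollary}

Taking $\alpha_{ij}=t\log n/n$ gives back the threshold $t\rho\Delta_+(p,q)=1$
of~\cite{DGMS}.

\subsubsection*{Failure on expanders}
Call a matrix \emph{invariant} if it is unchanged when its rows and columns are
permuted by an automorphism of $H$. Any matrix computed deterministically from
$H$, without reference to the names of the vertices, is invariant.

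\begin{definition}\label{def:corrected}
A \emph{corrected signed matrix} is a matrix $D_1AD_1+M_1$ of the following
form. The matrix $D_1$ is invariant, diagonal and positive, and $M_1$ is
invariant and symmetric. We have $A_{ij}=\phi(X_{ij})$ on the edges of $H$ and
$A_{ij}=0$ elsewhere, for an encoding $\phi$ with $\E_P\phi>\E_Q\phi$.
\end{definition}

The matrix of Algorithm~\ref{alg:main} takes this form after conjugation by
$D^{1/2}$.

\begin{theorem}\label{thm:expander}
Let $L\ge2$, and let $P,Q$ be Bernoulli laws with distinct parameters $p,q>0$
such that $\sqrt p+\sqrt q\le1/(17\sqrt L)$. For every sufficiently small $\rho$
there are patterns $H_n$, for infinitely many $n$, with the following
properties.
\begin{enumerate}
\item All eigenvalues of $T$ but one have modulus at most $1-\Omega(1)$.
\item With high probability $Z\le n^{-L}$, and a polynomial-time algorithm
recovers $\true$.
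\item With high probability, for every top eigenvector $x$ of every corrected
signed matrix, there are $u\in\true$ and $v\notin\true$ with $d_u=d_v$ and
$x_u\le x_v$.
\end{enumerate}
\end{theorem}

In particular, $o(1/\log n)$ cannot be replaced by $O(1/\log n)$ in the
definition of a diffuse pattern.

\subsection{Proof ideas}

We want an eigenvector $x$ that is close to the indicator $s$ of $\true$ on most
of every neighborhood. The eigenvalue equation then shows that $x_v$ is close to
an affine function of $d_v^{-1}\sum_{j\in\true}A_{vj}$, and this sum is the
log-likelihood ratio of $v$ given the other labels. Here we follow
\cite{AFWZ,DGMS}. Their perturbation bounds do not give the required closeness
in our setting, and we obtain it in three steps.

First, we create an eigenvalue gap. Our matrix is a local operator $R$ plus a
rank-one term, as in regularized spectral clustering~\cite{ACBL}. Its top
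eigenvector is a multiple of $(\lambda-R)^{-1}\one$, with $\lambda\approx1$. On a
diffuse pattern, $R$ acts like a $2\times2$ matrix on each eigenmode $\mu$ of
$T$. Let $F(\mu)$ be the characteristic polynomial of that matrix, evaluated at
$1$. We include in $R$ a polynomial in $T$, the \emph{filter}, chosen so that $F$
has no zero in $[-1,1]$. This keeps the spectrum of $R$ below $1$, whatever the
spectrum of $T$ may be. The filter has no linear term, since such a term would
change the encoding of the edges.

Second, a gap controls only the Euclidean norm, while we need control of every
neighborhood. We therefore choose the filter so that $F$ has no zero in the
\emph{complex} unit disk, which is the classical condition for a linear filter
to have a stable inverse. Then $F(T)^{-1}$ is an absolutely convergent series in
the stochastic matrix $T$, and it is bounded in $\ell_\infty$ on every graph.

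Third, we must decouple $x$ from the noise and from the labels. We use a variant
of the leave-one-out method of~\cite{AFWZ} that leaves out nested sets of
vertices. The nesting turns the error terms into martingale differences, which is
what allows arbitrary degrees.

The converse is a swapping argument in the style of~\cite{DGMS1,DGMS}. The
counterexample uses a pattern with many cliques of logarithmic size. Some clique
contains unusually many planted vertices, and it raises the top eigenvalue. In
the other cliques the eigenvector must then give weight to the wrong edges.

\subsection{Discussion and future work}
\begin{enumerate}
\item The expanders in Theorem~\ref{thm:expander} are irregular, their gap is a
small constant, and the theorem concerns a single eigenvector. Does the failure
persist on regular expanders, or for combinations of several eigenvectors?
\item Our results are asymptotic for fixed $\rho$. The coefficients of the
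filter can be exponentially large in $1/\rho$, so planted sets of sublinear size
would need a different construction.
\item The pattern is chosen independently of $\true$. What remains true if the
censor has partial knowledge of the planted set?
\end{enumerate}

\noindent{\bf Organization.} Section~\ref{sec:algs} presents the algorithm and
the entrywise theorem. They are analyzed in Section~\ref{sec:analysis}, apart
from the decoupling argument, which occupies Section~\ref{sec:cavity}.
Section~\ref{sec:converse} proves Theorem~\ref{thm:converse} and the two
corollaries. Section~\ref{sec:expander} proves Theorem~\ref{thm:expander}.

\medskip
\noindent{\bf Notation.} Let $\vol(U)=\sum_{v\in U}d_v$ and
$\pi_v=d_v/\vol([n])$. We write $\|y\|^2=\sum_vd_vy_v^2$, and $\|\cdot\|$ also
denotes the associated operator norm. Adjoints refer to this inner product. Thus
$T$ is a self-adjoint contraction, and $\one\pi^{\top}$ is the orthogonal
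projection onto constants. The unweighted norms are $\|\cdot\|_1$, $\|\cdot\|_2$
and $\|\cdot\|_\infty$. Absolute values of vectors and matrices are entrywise,
and $I_U$ is the coordinate projection onto $U$. We let $s$ be the indicator of
$\true$, and set $\xi=s-\rho\one$, $\Sigma=\diag(s)$ and $\Xi=\diag(\xi)$.
Eigenvalues are listed in decreasing order. The letter $C$ denotes constants
that do not depend on $n$.

\section{Main Algorithms}\label{sec:algs}

\subsection{Calculation of the filter}
Given a real number $\gamma$ and a real polynomial $\psi$, put
\[
\chi(\mu)=\psi(\mu)-\gamma\mu,\qquad
F(\mu)=1-\mu-\chi(\mu)\big(1-(1-\rho)\mu\big).
\]
We call $\psi$ \emph{admissible} if $\psi(0)=\psi'(0)=0$ and $F$ has no complex
zero with $|\mu|\le1$. In that case $\tilde\chi(\mu)=\chi(\mu)/\mu$ is a
polynomial. Moreover, since $F(0)=1$,
\[
\beta:=-\chi(1)=F(1)/\rho>0.
\]

\begin{algo}[Calculation of the filter]\label{alg:filter}\

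\noindent\emph{Input:} $\rho$ and $\gamma$.\quad
\emph{Output:} an admissible polynomial.
\begin{enumerate}
\item Let $\displaystyle
\psi_\infty(\mu)=\frac{1-\mu}{1-(1-\rho)\mu}+\gamma\mu-e^{(\gamma-\rho)\mu}$.
\item Return the first Taylor polynomial of $\psi_\infty$ at $0$ that is
admissible.
\end{enumerate}
\end{algo}

This procedure terminates. Indeed, $\psi_\infty(0)=\psi_\infty'(0)=0$, and the
function $F$ formed from $\psi_\infty$ is $(1-(1-\rho)\mu)e^{(\gamma-\rho)\mu}$,
which has no zero in the closed unit disk. The Taylor series of $\psi_\infty$
converges uniformly on that disk.

\subsection{Spectral recovery on a pattern}

\begin{algo}[Spectral recovery on a pattern]\label{alg:main}\

\noindent\emph{Input:} $H$, $X$, the parameters, and a bounded encoding $\phi$
with $\E_P\phi>\E_Q\phi$.

\noindent\emph{Output:} an estimate of $\true$.
\begin{enumerate}
\item Multiply $\phi$ by a positive constant so that $\E_P\phi-\E_Q\phi=1/\rho$.
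Put $\gamma=-\E_Q\phi$.
\item Let $A_{ij}=\phi(X_{ij})$ on the edges of $H$, and $A_{ij}=0$ elsewhere.
\item Obtain $\psi$ from Algorithm~\ref{alg:filter}, and form
\[
M=D^{-1}A+\psi(T)+\beta\,\one\pi^{\top}.
\]
\item Compute the top eigenvector $x$ of $M$, scaled so that $\pi^{\top}x=\rho$.
\item Return the $K$ vertices with the largest entries of $x$.
\end{enumerate}
\end{algo}

If $\ell$ is bounded we take $\phi=\ell$. For Bernoulli laws, $A$ is then a
multiple of the signed adjacency matrix of~\cite{DGMS}. If $\ell$ is unbounded,
we clip it at a constant level that depends on the $\varepsilon$ of
Theorem~\ref{thm:main}. Our main technical result is the following.

\begin{theorem}\label{thm:entrywise}
Let $H$ be diffuse. There is $c_0=c_0(\rho,\gamma)>0$ such that the following
holds with high probability. We have $\lambda_1(M)=1+o(1)$ and
$\lambda_2(M)\le1-c_0$, the scaling in Step~(4) is possible, and
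\[
\max_v\Big|x_v-\gamma\rho-\frac1{d_v}\sum_{j\in\true}A_{vj}\Big|=o(1).
\]
\end{theorem}

\begin{remark}
The polynomial $\psi$ does not depend on $n$ or $H$, so multiplication by $M$
takes time linear in the number of edges. As the gap is a constant, $O(\log n)$
steps of the power method on $M+CI$ suffice. With logarithmic degrees the running
time is $O(n\log^2n)$, as in~\cite{DGMS}.
\end{remark}

\begin{remark}
If $0<\gamma<2/(2-\rho)$, then $\psi=0$ is admissible, because $F$ is then a
concave quadratic with $F(\pm1)>0$. For Bernoulli laws with $p=1-q$ we have
$\gamma=1/(2\rho)$, and this condition reads $\rho>2/5$.
\end{remark}

\section{Analyzing the spectral algorithm on diffuse patterns}
\label{sec:analysis}

We first deduce the recovery guarantee from the entrywise approximation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\varepsilon\le1$ and put $\delta=\varepsilon/8$. Let $\tau\in(0,1)$
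attain the minimum that defines $\theta$, and let $\phi$ be $\ell$ clipped to
$[-a,a]$. Then
\[
\E_Qe^{\tau\phi}\le\theta+e^{-\tau a},\qquad
\E_Pe^{-(1-\tau)\phi}\le\theta+e^{-(1-\tau)a}.
\]
Fix $a$ so large that both bounds are at most $\theta^{1-\delta}$, and that
$\phi=\ell$ if $\ell$ is bounded. Jensen's inequality gives
$\E_Q\phi<0<\E_P\phi$, so $\phi$ is a valid input.

By the Chernoff bound for the hypergeometric law, for any large enough constant
$C_0$ we have with high probability
\begin{equation}\label{eq:kv}
k_v\ge\rho d_v/2\quad\text{for all $v$ with }d_v\ge C_0\log n.
\end{equation}
Condition on a set $\true$ that satisfies \eqref{eq:kv} and
$Z\le n^{-\varepsilon}$. Every $k_v$ is then at least
$\varepsilon\log n/\log(1/\theta)$, so $d_v\le C_1k_v$ for all $v$ and some
constant $C_1$. Put $\delta'=\delta\log(1/\theta)/C_1$ and
$\cL_v=\sum_{j\in\cN(v)\cap\true}\phi(X_{vj})$. Call $v$ bad if either
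$v\in\true$ and $\cL_v\le\delta'd_v$, or $v\notin\true$ and
$\cL_v\ge-\delta'd_v$. By Markov's inequality, $v$ is bad with probability at
most $e^{\delta'd_v}\theta^{(1-\delta)k_v}\le\theta^{(1-2\delta)k_v}$. By
H\"older's inequality, the expected number of bad vertices is at most
\[
n^{2\delta}Z^{1-2\delta}\le n^{-\varepsilon/2}.
\]
If no vertex is bad, the values of $\cL_v/d_v$ on $\true$ exceed those off
$\true$ by at least $2\delta'$. Theorem~\ref{thm:entrywise} now shows that the
$K$ largest entries of $x$ are those in $\true$.
\end{proof}

\subsection{The entrywise approximation}
Until the end of Section~\ref{sec:cavity}, $H$ is diffuse and the labels $s_v$
are independent Bernoulli$(\rho)$ variables. All our estimates will hold with
probability $1-O(n^{-2})$. Since $\PR(\sum_vs_v=K)=\Omega(n^{-1/2})$, they then
hold with high probability in the original model.

Let $B$ be a bound on the rescaled $|\phi|$. Put $Y=D^{-1}A$ and
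$W=Y-\E[Y\mid s]$. Entrywise, $|Y|\le BT$ and $|W|\le2BT$. Step~(1) gives
$\E[Y\mid s]=\rho^{-1}\Sigma T\Sigma-\gamma T$. Therefore
\[
M=R+\beta\,\one\pi^{\top},\qquad
R:=Y+\psi(T)=W+\rho^{-1}\Sigma T\Sigma+\chi(T).
\]
All of these operators are self-adjoint. We use three lemmas. The first is
algebraic.

\begin{lemma}\label{lem:algebra}
Suppose $\lambda x=Rx+h\one$ for a vector $x$ and real numbers $\lambda,h$.
Define
\begin{gather*}
f=Tx,\qquad g=\rho^{-1}T\Sigma x,\qquad b=\tilde\chi(T)f+h\one,\\
e_0=Wx,\qquad e_1=T\Xi g,\qquad e_2=T\Xi b,
\end{gather*}
and put $r_1=e_1+Te_0$ and $r_2=\rho^{-1}(e_1+e_2+T\Sigma e_0)$. Then
\begin{align}
\lambda x&=\Sigma g+b+e_0,\label{eq:x}\\
\lambda f&=\big(\lambda-(1-\rho)T\big)g+r_1-r_2,\label{eq:f}\\
F_\lambda(T)g&=\lambda h\one+\lambda r_2+\chi(T)(r_1-r_2),\label{eq:g}
\end{align}
where $F_\lambda(\mu)=\lambda(\lambda-\mu)-\chi(\mu)(\lambda-(1-\rho)\mu)$. Note
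that $F_1=F$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:x} restates the hypothesis. Apply $T$ and $\rho^{-1}T\Sigma$
to it, using $\Sigma^2=\Sigma=\rho I+\Xi$. This gives
\[
\lambda f=\rho Tg+Tb+r_1,\qquad\lambda g=Tg+Tb+r_2.
\]
Subtracting yields \eqref{eq:f}. For \eqref{eq:g}, multiply the second equation
by $\lambda$, write $Tb=\chi(T)f+h\one$, and substitute \eqref{eq:f}.
\end{proof}

\begin{lemma}\label{lem:gap}
There is $c_0=c_0(\rho,\gamma)\in(0,1/2)$ such that, with probability
$1-O(n^{-2})$, we have $\lambda_1(R)\le1-c_0$, $\lambda_2(M)\le1-c_0$ and
$\lambda_1(M)=1+o(1)$.
\end{lemma}

On this event $\lambda=\lambda_1(M)$ is not an eigenvalue of $R$. Hence the top
eigenvector has $\pi^{\top}x\ne0$, and after scaling it satisfies
\begin{equation}\label{eq:eigen}
\lambda x=Rx+\beta\rho\,\one.
\end{equation}
We measure errors in the norm
\[
\loc{y}=\big\|T|y|\big\|_\infty=\max_v\frac1{d_v}\sum_{u\in\cN(v)}|y_u|.
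\]
It satisfies
\begin{equation}\label{eq:loc}
\|Ty\|_\infty\le\loc y\le\|y\|_\infty,\qquad
\loc{\Sigma y}\le\loc y,\qquad\|Ry\|_\infty\le C\loc y,
\end{equation}
where the last bound uses $|Y|\le BT$ and $\psi(0)=0$.

\begin{lemma}\label{lem:errors}
Let $x$ be the eigenvector in \eqref{eq:eigen}, and let
$\Lambda=\lceil\|x\|_\infty\rceil$. Define $e_0,e_1,e_2$ as in
Lemma~\ref{lem:algebra}, with $h=\beta\rho$. With probability $1-O(n^{-2})$, we
have $\loc{e_j}=o(\Lambda)$ for $j=0,1,2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:entrywise}]
Work on the events of Lemmas~\ref{lem:gap} and~\ref{lem:errors}. Write
$y\approx y'$ if $\loc{y-y'}=o(\Lambda)$. By \eqref{eq:loc}, $T$ and $\Sigma$
are contractions for $\loc\cdot$, so $r_1\approx0$ and $r_2\approx0$. The
vectors $x,f,g$ have entries $O(\Lambda)$, and $\lambda=1+o(1)$. Thus
\eqref{eq:g} gives
\[
F(T)g\approx\beta\rho\,\one=F(1)\one=F(T)\one.
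\]
By admissibility, $1/F$ is holomorphic in a neighborhood of the closed unit
disk, so its Taylor coefficients are absolutely summable. Hence $F(T)$ has an
inverse whose operator norm for $\loc\cdot$ is at most $C$. It follows that
$g\approx\one$. Next, \eqref{eq:f} gives $f\approx\rho\one$. Therefore
$b\approx(\chi(1)+\beta)\rho\one=0$, and \eqref{eq:x} gives $x\approx s$.

By \eqref{eq:eigen} and \eqref{eq:loc},
\[
\Lambda\le1+\|x\|_\infty\le C(1+\loc x)\le2C+o(\Lambda).
\]
So $\Lambda=O(1)$ and $\loc{x-s}=o(1)$. Using \eqref{eq:eigen} and
\eqref{eq:loc} once more,
\[
\|x-Ys-\psi(T)s-\beta\rho\one\|_\infty=o(1).
\]
Hoeffding's inequality and a union bound give
$\|T^2\xi\|_\infty\le C\sqrt{\kappa\log n}=o(1)$ with probability $1-O(n^{-2})$.
Since $\mu^2$ divides $\psi$, we get $\|\psi(T)s-\psi(1)\rho\one\|_\infty=o(1)$.
The identity $\psi(1)+\beta=\gamma$ completes the proof.
\end{proof}

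\subsection{The eigenvalue gap}
We need two known inequalities for symmetric $n\times n$ random matrices.
\begin{itemize}
\item (\cite[Corollary 3.12 and Remark 3.13]{BvH}.) Suppose $G$ has independent
centered entries on and above the diagonal, with $|G_{ij}|\le\sigma_*$ and
$\max_i\sum_j\E G_{ij}^2\le\sigma^2$. Then, for an absolute constant $C$ and all
$t\ge0$,
\begin{equation}\label{eq:bvh}
\PR(\|G\|_2\ge C\sigma+t)\le n\,e^{-t^2/(C\sigma_*^2)}.
\end{equation}
\item (Matrix Hoeffding, \cite[Theorem 1.3]{Tropp}.) Suppose $G_w$ are
independent and centered, with $G_w^2\preceq B_w^2$ for fixed symmetric $B_w$,
and $\|\sum_wB_w^2\|_2\le\sigma^2$. Then
$\PR(\|\sum_wG_w\|_2\ge t)\le2n\,e^{-t^2/(8\sigma^2)}$.
\end{itemize}

\begin{lemma}\label{lem:norms}
With probability $1-O(n^{-2})$, we have $\|W\|=o(1)$ and $\|T\Xi T\|=o(1)$.
\end{lemma}

\begin{proof}
Given $s$, apply \eqref{eq:bvh} to $D^{1/2}WD^{-1/2}$, with
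$\sigma^2=B^2/\dmin$ and $\sigma_*=2B/\dmin$. This gives
$\|W\|=O(1/\sqrt{\log n})$.

For the second bound, put $\eta=\sqrt{\kappa\log n}=o(1)$. Write $T^2=G+G'$,
where $G'$ keeps the entries of $T^2$ that exceed $\eta/\log n$. The row sums of
$G'$ are at most $\kappa\log n/\eta=\eta$. By Cauchy--Schwarz,
$(G'y)_u^2\le\eta\sum_w(T^2)_{uw}y_w^2$. Since $\sum_ud_u(T^2)_{uw}=d_w$, we get
$\|G'\|\le\sqrt\eta$. Also $\|G\|\le1$, because $0\le G\le T^2$ entrywise. Hence
\[
\|T^2\Xi T^2\|\le\|G\Xi G^*\|+2\sqrt\eta.
\]
Now $G\Xi G^*=\sum_w\xi_wB_w$ with $B_w=GI_{\{w\}}G^*\succeq0$. We have
\[
\|B_w\|=\sum_u\frac{d_uG_{uw}^2}{d_w}\le\frac\eta{\log n},\qquad
\sum_wB_w=GG^*\preceq I.
\]
The matrix Hoeffding inequality, applied in an orthonormal basis with
$\sigma^2=\eta/\log n$, gives $\|G\Xi G^*\|\le6\sqrt\eta$ with the required
probability.

Finally, for $\delta>0$ let $k(\mu)=\mu^{-1}\mathbf 1\{|\mu|>\delta\}$. Then
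$\|T-T^2k(T)\|\le\delta$, $\|T^2k(T)\|\le1$ and $\|k(T)\|\le1/\delta$. Thus
$\|T\Xi T\|\le2\delta+8\sqrt\eta/\delta^2$, and we take $\delta=\eta^{1/6}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
For $\mu\in[-1,1]$, the map $\lambda\mapsto F_\lambda(\mu)$ is the
characteristic polynomial of the real symmetric matrix
\[
\begin{pmatrix}\mu&0\\0&0\end{pmatrix}
+\chi(\mu)\begin{pmatrix}\rho&\sqrt{\rho(1-\rho)}\\
\sqrt{\rho(1-\rho)}&1-\rho\end{pmatrix}.
\]
Its eigenvalues are continuous in $\mu$ and vanish at $\mu=0$. They never equal
$1$, because $F(\mu)\ne0$. By compactness they are at most $1-2c_0$ for some
$c_0\in(0,1/2)$. So for all $\lambda\ge1-c_0$ we have
$F_\lambda\ge c_0^2$ on $[-1,1]$, and hence $\|F_\lambda(T)^{-1}\|\le c_0^{-2}$.

Work on the event of Lemma~\ref{lem:norms}. Suppose $Rx=\lambda x$ with
$\|x\|=1$ and $\lambda\ge1-c_0$, and note that $\lambda\le\|R\|\le C$. Apply
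Lemma~\ref{lem:algebra} with $h=0$. The vectors
\[
e_0=Wx,\qquad e_1=\rho^{-1}(T\Xi T)\Sigma x,\qquad e_2=(T\Xi T)\tilde\chi(T)x
\]
have norm $o(1)$. Then \eqref{eq:g} gives $\|g\|=o(1)$, and \eqref{eq:f} gives
$\|f\|=o(1)$, whence $\|b\|=o(1)$. Now \eqref{eq:x} gives $\|x\|=o(1)$, a
contradiction. Thus $\lambda_1(R)\le1-c_0$. Since $M-R$ has rank one,
interlacing gives $\lambda_2(M)\le1-c_0$.

Next, $Ts-\rho\one=T\Xi T\one$ has norm $o(\|\one\|)$. Using
$\pi^{\top}=\pi^{\top}T$, we can write
\[
Ms=Ws+\big(\rho^{-1}\Sigma+\tilde\chi(T)+\beta\one\pi^{\top}\big)Ts.
\]
The operator in parentheses maps $\rho\one$ to $s$. Hence
$\|Ms-s\|=o(\|\one\|)$, while $\|s\|^2/\|\one\|^2=\pi^{\top}Ts=\rho+o(1)$. So $M$
has an eigenvalue $1+o(1)$, which can only be $\lambda_1(M)$.
\end{proof}

\section{Decoupling the eigenvector: Proof of Lemma~\ref{lem:errors}}
\label{sec:cavity}

We use the following consequence of~\cite[Theorem 2.1]{HKZ}. Suppose a random
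vector $\zeta$ satisfies
\begin{equation}\label{eq:subg}
\E e^{\alpha^{\top}\zeta}\le e^{\sigma^2\|\alpha\|_2^2/2}
\quad\text{for all }\alpha\in\mathbb R^n.
\end{equation}
Then, for every symmetric positive semidefinite matrix $\Gamma$ and every $t>0$,
\begin{equation}\label{eq:hkz}
\PR\big(\zeta^{\top}\Gamma\zeta>\sigma^2(2\tr\Gamma+3t\|\Gamma\|_2)\big)
\le e^{-t}.
\end{equation}

Fix $\varepsilon>0$ with $2B\sqrt\varepsilon\le c_0/4$. In this section $C$ does
not depend on $\varepsilon$. Let $\mathcal E$ be the event of
Lemma~\ref{lem:gap}. We show that, for $n$ large in terms of $\varepsilon$, the
bounds $\loc{e_j}\le C\sqrt\varepsilon\Lambda$ hold on $\mathcal E$ outside an
event of probability at most $n^{-2}$. Letting $\varepsilon\to0$ slowly then
proves the lemma.

\medskip
\noindent\emph{Step 1: a coloring.}
There is a deterministic partition of $[n]$ into $r=r(\varepsilon)$ classes such
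that $|\cN(u)\cap\cC|\le\varepsilon d_u$ for every vertex $u$ and every class
$\cC$. Indeed, under a uniformly random coloring, a given pair $(u,\cC)$
violates this with probability at most $(2r^{-\varepsilon})^{d_u}$. This is at
most $n^{-3}$ if $r$ is a large constant. For every class $\cC$ and every vector
$y$, Jensen's inequality gives
\begin{equation}\label{eq:paving}
\|I_{\cC}Ty\|^2\le\sum_{w\in\cC}\sum_{u\in\cN(w)}y_u^2\le\varepsilon\|y\|^2.
\end{equation}

\noindent\emph{Step 2: leaving out a set.}
For $U\subset[n]$, let $\cF_U$ be the $\sigma$-field generated by the labels
$s_i$ and the observations $X_{ij}$ with $i,j\notin U$. Fix deterministic numbers
\begin{equation}\label{eq:grid}
\lambda'\in n^{-2}\mathbb Z\cap[0,2],\qquad\Lambda'\in\{1,\dots,n^2\}.
\end{equation}
For a nonempty subset $U$ of a color class, put
\[
R^U=I_{U^c}YI_{U^c}+\psi(T),\qquad x^U=\beta\rho\,(\lambda'-R^U)^{-1}\one,
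\]
with $x^U=0$ if the inverse does not exist. Obtain $y^U$ from $x^U/\Lambda'$ by
clipping the entries to $[-1,1]$ and setting those in $U$ to zero. The vector
$y^U$ is $\cF_U$-measurable.

Call $(\lambda',\Lambda')$ \emph{correct} if $|\lambda'-\lambda|\le n^{-2}$ and
$\Lambda'=\Lambda$. On $\mathcal E$ a correct pair exists, since
\eqref{eq:eigen} gives $\|x\|_\infty\le\|x\|\le C\|\one\|\le Cn$. We claim that
on $\mathcal E$, for a correct pair and every $U$ as above,
\begin{equation}\label{eq:stability}
\|\bar x-y^U\|^2\le C\vol(U),\qquad\text{where }\bar x=x/\Lambda.
\end{equation}
To see this, write $R-R^U=I_UY+I_{U^c}YI_U$. By \eqref{eq:paving}, the bound
$|Y|\le BT$ and self-adjointness, each term has norm at most $B\sqrt\varepsilon$.
So $\lambda_1(R^U)\le1-3c_0/4$ and $\|(\lambda'-R^U)^{-1}\|\le2/c_0$. Next,
\[
(\lambda'-R^U)(x-x^U)=(\lambda'-\lambda)x+I_UYx+I_{U^c}YI_Ux.
\]
The first term on the right has norm at most $\Lambda/n$. Each of the other two
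has norm at most $B\Lambda\vol(U)^{1/2}$. Hence
$\|\bar x-x^U/\Lambda\|\le C\vol(U)^{1/2}$. As $\|\bar x\|_\infty\le1$, clipping
does not increase this distance, and setting the entries in $U$ to zero
increases its square by at most $\vol(U)$. This proves \eqref{eq:stability}.

\medskip
\noindent\emph{Step 3: nested sets.}
Fix a vertex $v$ and an index $j\in\{0,1,2\}$. Let $\nu$ be row $v$ of $T$ if
$j=0$, and row $v$ of $T^2$ otherwise. For $w$ in the support of $\nu$, let
$k(w)$ be the integer $k$ with $2^{-k}<\nu_w/d_w\le2^{1-k}$. For a class $\cC$,
put
\[
U_{\cC,k}=\{w\in\cC:\nu_w>0,\ k(w)\le k\},
\]
and for $w\in\cC$ in the support of $\nu$ write $U(w)=U_{\cC,k(w)}$. These sets
are deterministic, and $w\in U(w)$.

Suppose that vectors $z^U$ satisfy $\|z^U\|^2\le C\vol(U)$. Summing over the
values $k$ that occur in $\cC$ and using \eqref{eq:paving}, we get
\begin{equation}\label{eq:levels}
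\sum_{w\in\cC}\nu_w\big(Tz^{U(w)}\big)_w^2
\le C\varepsilon\sum_k2^{1-k}\vol(U_{\cC,k})
\le C\varepsilon\sum_{w\in\cC:\,\nu_w>0}d_w2^{2-k(w)}
\le4C\varepsilon\sum_{w\in\cC}\nu_w.
\end{equation}
Define a vector $a$ and its decoupled version $\zeta$ as follows, with
$\zeta_w=0$ when $\nu_w=0$:
\[
\begin{array}{lll}
j=0:& a=W\bar x,&\zeta_w=(Wy^{U(w)})_w,\\[3pt]
j=1:& a=\Xi g/\Lambda,&\zeta_w=\xi_w\,\rho^{-1}(T\Sigma y^{U(w)})_w,\\[3pt]
j=2:& a=\Xi b/\Lambda,&
\zeta_w=\xi_w\big((\chi(T)y^{U(w)})_w+\beta\rho/\Lambda'\big).
\end{array}
\]
For a correct pair we have $|a_w-\zeta_w|\le|(Tz^{U(w)})_w|$ on the support of
$\nu$, where in the three cases $z^U$ equals
\[
2B|\bar x-y^U|,\qquad\rho^{-1}\Sigma(\bar x-y^U),\qquad
\tilde\chi(T)(\bar x-y^U).
\]
By \eqref{eq:stability}, \eqref{eq:levels} and Cauchy--Schwarz,
$\sum_w\nu_w|a_w-\zeta_w|\le C\sqrt\varepsilon$ on $\mathcal E$.

Now $e_j=\Lambda a$ if $j=0$, and $e_j=\Lambda Ta$ otherwise. Split $\zeta$ into
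the pieces $\zeta^{\cC}=I_{\cC}\zeta$ and apply Cauchy--Schwarz again. On
$\mathcal E$ and for a correct pair, this gives
\begin{equation}\label{eq:reduce}
\frac{(T|e_j|)_v}{\Lambda}\le C\sqrt\varepsilon
+\sum_{\cC}\big((\zeta^{\cC})^{\top}\Gamma\zeta^{\cC}\big)^{1/2}.
\end{equation}
Here $\Gamma=\diag(\nu)$ if $j=0$. Otherwise
$\Gamma=\sum_uT_{vu}t_ut_u^{\top}$, where $t_u^{\top}$ is row $u$ of $T$.

\medskip
\noindent\emph{Step 4: concentration.}
In this step $(\lambda',\Lambda')$ is any fixed pair in \eqref{eq:grid}, and we
do not condition on $\mathcal E$. We claim that $\zeta^{\cC}$ satisfies
\eqref{eq:subg}, with $\sigma^2=B^2/\dmin$ if $j=0$ and $\sigma^2=C$ otherwise.

The vector $y^{U(w)}$ is $\cF_{\{w\}}$-measurable, has entries in $[-1,1]$, and
vanishes at $w$. If $j=0$, then given $\cF_{\{w\}}$ and $s_w$, the variable
$\zeta_w$ is a sum of $d_w$ independent centered terms, each lying in an
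interval of length $2B/d_w$. If $j\ne0$, then $\zeta_w$ is the product of a
bounded $\cF_{\{w\}}$-measurable factor and $\xi_w$, which is centered and
independent of $\cF_{\{w\}}$. In both cases Hoeffding's lemma gives
\begin{equation}\label{eq:onestep}
\E\big[e^{\alpha_w\zeta_w}\mid\cF_{\{w\}}\big]\le e^{\sigma^2\alpha_w^2/2}.
\end{equation}
Order the vertices of $\cC$ in the support of $\nu$ by decreasing $k(w)$,
breaking ties arbitrarily. If $w'$ precedes $w$, then $w\in U(w')$. The variable
$\zeta_{w'}$ is determined by $\cF_{U(w')}$, the label $s_{w'}$, and the
observations $X_{w'i}$ with $i\notin U(w')$. It is therefore
$\cF_{\{w\}}$-measurable. Applying \eqref{eq:onestep} repeatedly, starting from
the last vertex, proves the claim.

If $j=0$, then $\tr\Gamma=1$ and $\|\Gamma\|_2\le1/\dmin$. If $j\ne0$, we use
$0\le t_u^{\top}t_{u'}\le1/\dmin$ to get $\tr\Gamma\le1/\dmin$ and
\[
\|\Gamma\|_2^2\le\tr\Gamma^2=\sum_{u,u'}T_{vu}T_{vu'}(t_u^{\top}t_{u'})^2
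\le\frac1{\dmin}\Big\|\sum_uT_{vu}t_u\Big\|_2^2\le\frac\kappa{\dmin}.
\]
In all cases, diffuseness gives
$\sigma^2(2\tr\Gamma+30\|\Gamma\|_2\log n)=o(1)$. Apply \eqref{eq:hkz} with
$t=10\log n$, and take a union bound over the $O(rn^5)$ choices of
$v,j,\cC,\lambda',\Lambda'$. With probability at least $1-n^{-2}$, all the
quadratic forms are $o(1)$, including those for the correct pair. Since $r$ does
not depend on $n$, \eqref{eq:reduce} yields
$\loc{e_j}\le(C\sqrt\varepsilon+o(1))\Lambda$. \qed

\section{Impossibility of recovery on an arbitrary pattern}\label{sec:converse}

\subsection{Proof of Theorem~\ref{thm:converse}}
Cram\'er's theorem~\cite[Section 2.2.1]{DZ} states that, for i.i.d.\ real
variables $\ell_i$,
\[
\PR(\ell_1+\dots+\ell_k\ge0)^{1/k}\longrightarrow
\inf_{\tau\ge0}\E e^{\tau\ell_1}.
\]
The convex function $\tau\mapsto\E_Qe^{\tau\ell}=\E_Pe^{-(1-\tau)\ell}$ equals
$1$ at $\tau=0$ and at $\tau=1$. So the infimum is $\theta$, both for $\ell$
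under $Q$ and for $-\ell$ under $P$. Also, $\ell$ takes both signs with positive
probability. Hence for each $\delta>0$ there is $c_\delta>0$ such that, for all
$k\ge0$,
\begin{equation}\label{eq:cramer}
\min\Big\{Q^{\otimes k}\Big(\sum_{i\le k}\ell_i\ge0\Big),\
P^{\otimes k}\Big(\sum_{i\le k}\ell_i\le0\Big)\Big\}
\ge c_\delta e^{-\delta k}\theta^k.
\end{equation}

Take $C_0$ so large that, under \eqref{eq:kv}, the vertices of degree at least
$C_0\log n$ contribute at most $1$ to $Z$. By greedy coloring, partition the
remaining vertices into $O(\log n)$ deterministic independent sets. If
$Z\ge n^\varepsilon$ and \eqref{eq:kv} holds, then one of these sets, $J$,
satisfies
\[
Z_J:=\sum_{v\in J}\theta^{k_v}\ge n^{\varepsilon/2}.
\]
In particular $|J|\ge n^{\varepsilon/2}$. Fix a set $J$ of the partition with
$|J|\ge n^{\varepsilon/2}$. Each exceptional event below has probability
$n^{-\Omega(1)}$, so we may take a union bound over $J$.

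Outside an exceptional event, $|J\cap\true|=(\rho+o(1))|J|$. Given
$\true\setminus J$, the numbers $(k_v)_{v\in J}$ are fixed, and $J\cap\true$ is a
uniform subset of $J$ of a fixed size. So $Z_{J\cap\true}$ has conditional mean
$(\rho+o(1))Z_J$ and conditional variance at most $Z_J$. If
$Z_J\ge n^{\varepsilon/2}$, Chebyshev's inequality shows that both
$Z_{J\cap\true}$ and $Z_{J\setminus\true}$ are at least $n^{\varepsilon/3}$,
outside an exceptional event.

Given $\true$, the sums $\cL_v=\sum_{j\in\cN(v)\cap\true}\ell(X_{vj})$ for
$v\in J$ are independent. Apply \eqref{eq:cramer} with
$\delta=\varepsilon/(6C_0)$, and then Chebyshev's inequality. Outside an
exceptional event, at least $n^{\varepsilon/7}$ vertices $u\in J\cap\true$ have
$\cL_u\le0$, and some $v\in J\setminus\true$ has $\cL_v\ge0$. Since $u$ and $v$
are not adjacent, replacing $u$ by $v$ in $\true$ changes the log-likelihood by
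$\cL_v-\cL_u\ge0$.

Let $\Pi$ be the posterior law of the planted set given $X$. The prior is
uniform, so we have shown that
$\PR(Z\ge n^\varepsilon,\ \Pi(\true)>n^{-\varepsilon/7})\to0$. On the other
hand, every estimator satisfies
\[
\PR\big(\hat S=\true,\ \Pi(\true)\le n^{-\varepsilon/7}\big)
=\E\big[\Pi(\hat S)\,\mathbf 1\{\Pi(\hat S)\le n^{-\varepsilon/7}\}\big]
\le n^{-\varepsilon/7}.
\]
Adding the two bounds proves the theorem. \qed

\subsection{Explicit thresholds}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Let $d$ be the maximum degree. Any assignment of labels to at most $2d$ given
vertices has $1+O(d^2/n)$ times its probability under independent labels. Hence
$\E Z=(1+o(1))\bar Z$. For the same reason,
$\E\theta^{k_u+k_v}=(1+o(1))\E\theta^{k_u}\E\theta^{k_v}$ whenever $\cN(u)$ and
$\cN(v)$ are disjoint. Each neighborhood meets at most $d^2$ others, so
\[
\operatorname{Var}Z\le(d^2+1)\E Z+o\big((\E Z)^2\big).
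\]
In case (1), the pattern is diffuse, and Markov's inequality gives
$Z\le n^{-\varepsilon/2}$ with high probability. In case (2), Chebyshev's
inequality gives $Z\ge n^{\varepsilon/2}$ with high probability. Now apply
Theorems~\ref{thm:main} and~\ref{thm:converse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonuniform}]
With high probability the maximum degree is at most $n^{o(1)}$. The expected
number of copies of $K_{2,3}$ is at most $n^{-1+o(1)}$, so with high probability
all codegrees are at most $2$. Next,
\[
\E\bar Z=\sum_i\prod_{j\ne i}(1-\rho\Delta\alpha_{ij})
=(1+o(1))\sum_i\exp\Big(-\rho\Delta\sum_{j\ne i}\alpha_{ij}\Big).
\]
The terms of $\bar Z$ indexed by $i\ne j$ share only the indicator of
$\{i,j\}$. So the mean of their product is at most $(1-\alpha_{ij})^{-2}$ times
the product of their means, and
$\operatorname{Var}\bar Z\le\E\bar Z+o((\E\bar Z)^2)$. With high probability we
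therefore have $\bar Z\le n^{-\varepsilon/2}$ in the first case and
$\bar Z\ge n^{\varepsilon/2}$ in the second. In the first case
$\dmin=\Omega(\log n)$, and \eqref{eq:codegree} gives $\kappa=O(\log^{-2}n)$.
Apply Corollary~\ref{cor:degree} conditionally on $H$.
\end{proof}

\section{Failure of spectral recovery on an expander}\label{sec:expander}

In this section we prove Theorem~\ref{thm:expander}. Put
\[
t=\frac{8L}{(\sqrt p-\sqrt q)^2},\qquad\varepsilon=\frac1{6\sqrt t},\qquad
\Lambda=\frac{2(1+\varepsilon)}{\varepsilon}.
\]
Since $6\sqrt8<17$, the hypothesis gives $t\ge100$ and $|p-q|<\varepsilon$. We
will choose a small constant $\rho\le\varepsilon/4$, and then a small constant
$\delta\in(0,1)$. For a large integer $N$, let $m=\lceil t\rho^{-1}\log N\rceil$
and $h=\lceil\delta m\rceil$.

The pattern consists of disjoint cliques $V_1,\dots,V_N$ of size $m$ and an
independent set $V_0$ of $h$ \emph{hubs}. Every hub is joined to every clique
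vertex. Thus $n=Nm+h=N^{1+o(1)}$.

Let $G_{uv}=(X_{uv}-q)/(p-q)$ on the edges of $H$, and $G_{uv}=0$ elsewhere. On
an edge, $\E[G_{uv}\mid s]=s_us_v$, and the two possible values of $G_{uv}$
differ by $1/|p-q|$. Write $G^i$ and $s^i$ for the restrictions of $G$ and $s$
to $V_i$.

\begin{lemma}\label{lem:cliques}
If $\rho$ is small enough, and $\delta$ is small enough in terms of $\rho$, then
the following hold with high probability.
\begin{enumerate}
\item[(a)] Every clique satisfies $|V_i\cap\true|\ge\rho m/2$ and
$\|G^i-s^i(s^i)^{\top}\|_2=O(\sqrt m)$.
\item[(b)] Some clique satisfies
$|V_i\cap\true|=\lfloor(1+3\varepsilon)\rho m\rfloor$.
\item[(c)] For every $J\subset V_0$, there are a clique $V_i$ with
$|V_i\cap\true|=\lfloor\rho m\rfloor$ and vertices $u\in V_i\cap\true$ and
$v_+,v_-\in V_i\setminus\true$ such that:
\begin{enumerate}
\item[(i)] The sums of row $u$ of $G$ over $V_i\cap\true$ and over
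$V_i\setminus\true$ are $\rho m+O(1)$ and $O(1)$. For row $v_\pm$, they are
$O(1)$ and $\pm\Lambda\rho m+O(1)$.
\item[(ii)] For $z\in J$, the entries $G_{v_\pm z}$ take the larger value and
$G_{uz}$ takes the smaller. For $z\in V_0\setminus J$, the reverse holds.
\item[(iii)] If $y$ is $s^i$ or one of the rows $u,v_+,v_-$ of $G^i$, then
$|\sum_{j\in V_i}y_j(G_{jz}-s_js_z)|\le m^{2/3}$ for all $z\in V_0$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:expander}]
\emph{Part (1).} Let $d=m-1+h$ be the degree of a clique vertex. Vectors of sum
zero supported on one clique have eigenvalue $-1/d$, and those supported on
$V_0$ have eigenvalue $0$. Vectors of sum zero that vanish on $V_0$ and are
constant on each clique have eigenvalue $(m-1)/d$. The two remaining eigenvalues
are $1$ and $-h/d$. Since $h/m\to\delta$, the claim follows.

\medskip
\emph{Part (2).} Let $\theta_0=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. Then
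$\theta\le\theta_0\le e^{-(\sqrt p-\sqrt q)^2/2}$, so
$\theta_0^{\rho m/4}\le N^{-L}$. Condition on a set $\true$ that meets every
clique in at least $\rho m/2$ vertices. Then $Z=O(nN^{-2L})$, which is at most
$n^{-L}$ for large $n$.

Within each clique, maximize the likelihood of the internal edges over all
$2^m=n^{O(1)}$ subsets. Let $S$ be the true subset, and let $S'\ne S$ be a
subset that changes the law of $e$ pairs. By the Chernoff bound with
$\tau=1/2$, the subset $S'$ is at least as likely as $S$ with probability at
most $\theta_0^e$. If $|S\cap S'|\ge|S|/2$, then
$e\ge|S\triangle S'|\rho m/4$. Otherwise $e\ge|S|^2/4$. The probability of an
error in some clique is therefore at most
\[
N\Big(\sum_{j\ge1}(mN^{-L})^j+2^m\theta_0^{\rho^2m^2/16}\Big)=o(1).
\]
Each hub has $\Theta(n)$ revealed pairs with the planted clique vertices.
Comparing the fraction of present edges among them with $(p+q)/2$ classifies all
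hubs correctly with high probability.

\medskip
\emph{Part (3).} We argue deterministically on the event of
Lemma~\ref{lem:cliques}. The error terms are uniform over all corrected signed
matrices.

We have $A=(\E_P\phi-\E_Q\phi)G+(\E_Q\phi)H$, and $H$ is invariant. The clique
vertices form one orbit of the automorphism group, and the hubs form another.
After multiplication by a positive number, the matrix is therefore
$D_2GD_2+M_2$, where $M_2$ is invariant and symmetric, and the diagonal matrix
$D_2$ equals $1$ on the cliques. By invariance, there is a number $c$, the same
for all cliques, such that $M_2y=cy$ whenever $y$ has sum zero and is supported
on one clique. Subtracting $cI$, we may assume that $c=0$. By symmetry, every
vector in the range of $M_2$ is then constant on each clique.

Let $(\lambda,x)$ be a top eigenpair. Take the clique in (b), and let $\sigma$
be its fraction of planted vertices. The Rayleigh quotient of the vector
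$s^i-\sigma\one$, supported on that clique, gives
\begin{equation}\label{eq:large}
\lambda\ge\sigma(1-\sigma)m-O(\sqrt m)\ge(1+\varepsilon)\rho m.
\end{equation}
Here we used $(1+3\varepsilon)(1-2\rho)\ge1+2\varepsilon$.

Let $x^0$ be the restriction of $D_2x$ to $V_0$, and put
$\eta=\|x^0\|_1/(\rho m)$. Apply (c) with $J=\{z:x^0_z>0\}$, and let $x^i$ be
the restriction of $x$ to the resulting clique. With $G^{i0}$ denoting the
$V_i\times V_0$ block of $G$, the eigenvalue equation on $V_i$ reads
\begin{equation}\label{eq:clique}
\lambda x^i=G^ix^i+G^{i0}x^0+(\text{a multiple of }\one).
\end{equation}
Hence $x^i=as^i+b(\one-s^i)+r$ for real numbers $a,b$, where
\begin{align*}
\lambda(a-b)&=(s^i)^{\top}x^i+(s^0)^{\top}x^0,\\
\lambda r&=\big(G^i-s^i(s^i)^{\top}\big)x^i+\big(G^{i0}-s^i(s^0)^{\top}\big)x^0.
\end{align*}
Put $\omega=|a|+|b|+\eta$. By (a) and \eqref{eq:large}, we have
$\|r\|_2\le o(\|x^i\|_2)+O(\sqrt m\,\eta)$, so $\|x^i\|_2=O(\sqrt m\,\omega)$. If
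$\omega=0$, then $x_u=x_{v_+}=0$ and we are done. Assume that $\omega>0$.

For each of the four vectors $y$ in (iii),
\begin{equation}\label{eq:r}
|y^{\top}r|\le\lambda^{-1}\big(O(m^{3/2}\omega)+m^{2/3}\|x^0\|_1\big)
=o(m\omega).
\end{equation}
In particular $(s^i)^{\top}x^i=\rho ma+o(m\omega)$, and so
$(\lambda-\rho m)a=\lambda b+(s^0)^{\top}x^0+o(m\omega)$. With \eqref{eq:large},
this gives
\begin{equation}\label{eq:a}
|a|\le\frac\Lambda2|b|+\frac\eta\varepsilon+o(\omega),
\qquad\text{and hence}\qquad\omega=O(|b|+\eta).
\end{equation}
Now subtract row $v_\pm$ of \eqref{eq:clique} from row $u$. By (i), (ii) and
\eqref{eq:r},
\[
\frac{\lambda(x_u-x_{v_\pm})}{\rho m}=a\mp\Lambda b-\frac\eta{|p-q|}+o(\omega).
\]
Choose the sign for which $\mp b=-|b|$. By \eqref{eq:a}, the right side is at
most
\[
-\frac\Lambda2|b|-\Big(\frac1{|p-q|}-\frac1\varepsilon\Big)\eta+o(|b|+\eta).
\]
This is negative for large $n$, because $|p-q|<\varepsilon$. Thus $x_u<x_v$ for
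one of $v=v_+$ and $v=v_-$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cliques}]
As in Section~\ref{sec:analysis}, it is enough to bound the failure probability
by $O(n^{-2})$ under independent labels. Condition on the labels of the hubs.
The cliques, together with their edges to the hubs, are then independent.

For (a), a given clique has fewer than $\rho m/2$ planted vertices with
probability at most $e^{-\rho m/8}\le N^{-t/8}$. The norm bound follows from
\eqref{eq:bvh} and $\log N=O(m)$, since the diagonal contributes at most $1$.

For (b) and (c), we use the standard estimate
\begin{equation}\label{eq:binomial}
\PR\big(\mathrm{Bin}(k,\alpha)=j\big)\ge\frac1{k+1}
\exp\Big(-k\,\frac{(j/k-\alpha)^2}{\alpha(1-\alpha)}\Big).
\end{equation}
It shows that a given clique is as in (b) with probability at least
$e^{-18\varepsilon^2\rho m}/(m+1)=N^{-1/2-o(1)}$.

Now fix $J$ and a clique $V_i$. We have $|V_i\cap\true|=\lfloor\rho m\rfloor$
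with probability $N^{-o(1)}$. Given the labels, let $u$ be the first planted
vertex of $V_i$, and let $v_\pm$ be the first two unplanted ones. If we ignore
the three edges among these vertices, the six sums in (i) are affine functions
of independent binomial variables. Four of them must be within $O(1)$ of their
means. In the other two, the fraction of present edges must be
\[
q\pm\frac{\Lambda\rho(p-q)}{1-\rho}+O(1/m),
\]
which lies in $(0,1)$ for small $\rho$. By \eqref{eq:binomial}, (i) holds with
probability at least $N^{-o(1)}e^{-C\Lambda^2\rho^2m}$, where $C$ depends only
on $p$ and $q$. Since $\rho^2m=\rho t\log N+O(1)$, this is at least $N^{-1/4}$
for small $\rho$.

Independently, (ii) holds with probability at least $\min\{p,q,1-p,1-q\}^{3h}$,
which is at least $N^{-1/4}$ for small $\delta$. Given the labels, the edges
inside $V_i$ and the event in (ii), each of the $4h$ sums in (iii) is $O(1)$
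plus a sum of at most $m$ independent, bounded, centered terms. By Hoeffding's
inequality, (iii) then holds with probability $1-o(1)$.

Thus each clique meets the requirement in (b), or the requirement in (c) for a
given $J$, with probability at least $N^{-1/2-o(1)}$. The probability that no
clique does so is at most $\exp(-N^{1/2-o(1)})$. A union bound over the
$2^h=N^{O(1)}$ sets $J$ completes the proof.
\end{proof}

\end{document}
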